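# Lift-and-Project Ranks of Graphs Are Hard to Approximate

Claude

*Autonomous unpublished manuscript*

**Abstract**

For fixed $k$, one can decide in polynomial time whether the clique polytope of a graph has rank at most $k$ with respect to the operator of Balas, Ceria and Cornuéjols (BCC). We show that this fails for the Lovász–Schrijver, Sherali–Adams and Lasserre hierarchies, unless $\mathcal P=\mathcal{NP}$. For every $\varepsilon>0$, it is co$\mathcal{NP}$-hard to distinguish $n$-vertex graphs for which one round of $N_0$ gives the stable set polytope from those that need $n^{1-\varepsilon}$ levels of Lasserre's hierarchy. This holds for triangle-free graphs of bounded degree. In particular, recognizing $t$-perfect graphs is co$\mathcal{NP}$-complete, and recognizing $h$-perfect or $N_+$-perfect graphs is co$\mathcal{NP}$-hard. We also prove that, on general graphs, approximating the BCC-rank within any power of $\log n$ is $\mathcal{NP}$-hard.

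**Keywords:** stable set problem, lift-and-project, semidefinite lifting, perfect graphs, $t$-perfect graphs, hardness of approximation

**AMS Subject Classification:** 90C10, 90C22, 90C27, 68Q17

## 1 Introduction

The clique polytope of a graph $G$ equals its stable set polytope exactly when $G$ is perfect. The number of lift-and-project rounds separating the two polytopes is therefore a measure of imperfection. For the BCC operator [3], this number is the fewest vertices whose deletion leaves a perfect graph; see Aguilera, Escalante and Nasini [2] and Lipták and Tunçel [21].

This description carries two theorems on perfect graphs over to every rank. First, the BCC-rank does not change under complementation. Second, since perfect graphs can be recognized in polynomial time [8, 9], so can the graphs of BCC-rank at most $k$, for each fixed $k$.

Lipták and Tunçel showed that the antiblocker duality behind the first property breaks down for the operators $N_0$ and $N$ of Lovász and Schrijver [24], and for $N_+$ unless $\mathcal P=\mathcal{NP}$. The complexity assumption was removed in [13]. We show that the second property breaks down too, already at rank one.

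**Theorem 1** *There is a constant $\Delta$ such that, for every $\varepsilon>0$, it is co$\mathcal{NP}$-hard to distinguish the following cases for a triangle-free graph $G$ with $n$ vertices and maximum degree at most $\Delta$:*

(i) *$G$ is $t$-perfect, and $N_0(\mathrm{CLQ}(G))=\mathrm{STAB}(G)$;*

(ii) *the Lasserre rank of $G$ is at least $n^{1-\varepsilon}$.*

Among the five hierarchies named below, $N_0$ is the weakest and Lasserre's is the strongest. No rank exceeds $n$, so the exponent is optimal.

**Corollary 2** *The following hold even for triangle-free graphs of bounded degree.*

(a) *Recognizing $t$-perfect graphs is co$\mathcal{NP}$-complete. Recognizing $h$-perfect graphs, or $N_+$-perfect graphs, is co$\mathcal{NP}$-hard.*

(b) *Consider the $N_0$-, $N$-, $N_+$-, Sherali–Adams or Lasserre rank. For every fixed $k\ge1$, deciding whether it is at most $k$ is co$\mathcal{NP}$-hard. Unless $\mathcal P=\mathcal{NP}$, it cannot be approximated in polynomial time within $n^{1-\varepsilon}$, for any $\varepsilon>0$.*

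The $t$-perfect graphs go back to Chvátal [10]. To our knowledge, the complexity of recognizing them was open; see [29, Chapter 68], and see Bruhn and Schaudt [7] for a polynomial algorithm in the claw-free case. The $N_+$-perfect graphs are studied in [5]. Earlier hardness results concern general polyhedra, where even rank zero is hard to recognize [25], or exactness for one objective function, as in [4].

The BCC-rank is also hard to approximate when it is not bounded.

**Theorem 3** *For every constant $c$, approximating the BCC-rank of the clique polytope of an $n$-vertex graph within $(\log n)^c$ is $\mathcal{NP}$-hard. For every $\varepsilon>0$, no polynomial algorithm approximates it within $2^{(\log n)^{1-\varepsilon}}$, unless $\mathcal{NP}$ has quasi-polynomial algorithms.*

The reduction of Heggernes et al. [17] from Hitting Set gives logarithmic hardness for this problem. Polylogarithmic approximations exist for deletion to chordal graphs and to distance-hereditary graphs [1].

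The proof of Theorem 1 combines two classical ideas. Bienstock [6] showed that finding an odd induced path between two vertices is $\mathcal{NP}$-complete. We adapt his construction so that the graph is one vertex away from being bipartite. When no such path exists, the exchange argument that Fonlupt and Uhry [15] used for even pairs lets us glue copies of the graph without creating any new inequality. When the path exists, the glued graph contains an induced odd subdivision of a graph of our choice; see Theorem 8.

## 2 Definitions and Fundamentals

Let $G=(V,E)$ be a simple graph. We write $\mathrm{STAB}(G)$ for the convex hull of the incidence vectors of its stable sets, and
$$\mathrm{CLQ}(G):=\{x\in\mathbb R_+^V: x(C)\le1\text{ for every clique }C\}.$$

The graph is *$t$-perfect* if $\mathrm{STAB}(G)$ is described by $0\le x\le1$, the edge inequalities, and the inequalities $x(C)\le(|C|-1)/2$ for odd cycles $C$. It is *$h$-perfect* if these together with the clique inequalities suffice. It is *$N_+$-perfect* if one round of $N_+$, defined below, turns the edge relaxation into $\mathrm{STAB}(G)$. In a triangle-free graph the edge relaxation is $\mathrm{CLQ}(G)$, and $t$- and $h$-perfection coincide.

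For a convex set $P\subseteq[0,1]^V$ and $J\subseteq V$, let
$$N_{(J)}(P):=\mathrm{conv}\{x\in P: x_v\in\{0,1\}\text{ for all }v\in J\},\qquad N_0(P):=\bigcap_{v\in V}N_{(v)}(P).$$
The *BCC-rank* $\tilde r(G)$ is the least $|J|$ with $N_{(J)}(\mathrm{CLQ}(G))=\mathrm{STAB}(G)$.

**Lemma 4** ([21, Corollary 5]) *We have $N_{(J)}(\mathrm{CLQ}(G))=\mathrm{STAB}(G)$ if and only if $G-J$ is perfect.*

A point $x$ belongs to $N(P)$ if there is a symmetric matrix $Y$, indexed by $\{0\}\cup V$, such that:

- $Ye_0=\mathrm{diag}(Y)=(1,x)$;
- $Ye_v$ and $Y(e_0-e_v)$ lie in the cone generated by $\{1\}\times P$, for all $v\in V$.

It belongs to $N_+(P)$ if $Y$ can also be taken positive semidefinite. We have $N_+(P)\subseteq N(P)\subseteq N_0(P)$. The ranks $r_0(G)$, $r(G)$ and $r_+(G)$ count the rounds of $N_0$, $N$ and $N_+$ needed to reach $\mathrm{STAB}(G)$ from $\mathrm{CLQ}(G)$. The Sherali–Adams rank $r_{SA}(G)$ is defined likewise [30].

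We describe Lasserre's hierarchy [18] by signed measures. Let $\Lambda$ be a signed measure on the stable sets of $G$, and write $\Lambda(f)$ for the integral of a function $f$. We say that $\Lambda$ has *order $d$* if $\Lambda(1)=1$ and $\Lambda(p^2)\ge0$ for all polynomials $p$ of degree at most $d$. Put
$$L_k(G):=\{(\Lambda(x_v))_{v\in V}:\ \Lambda\text{ has order }k+1\}.$$
The *Lasserre rank* $r_L(G)$ is the least $k$ with $L_k(G)=\mathrm{STAB}(G)$. The following comparison is standard [19]; we include a proof to fix the indexing.

**Lemma 5** *For every $G$, we have $r_L\le r_+\le r\le r_0$ and $r_L\le r_{SA}\le r$.*

**Proof:** A polynomial of degree at most $k+1$ that takes only the values 0 and 1 on stable sets equals its square there. Its integral against a measure of order $k+1$ is therefore nonnegative. This applies to $x_v$, to $1-x(C)$ for a clique $C$, and to their products with at most $k$ factors $x_u$ or $1-x_u$. Hence $L_0(G)\subseteq\mathrm{CLQ}(G)$ and $r_L\le r_{SA}$.

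Let $\Lambda$ have order $k+1\ge2$, and put $Y_{uv}:=\Lambda(x_ux_v)$ with $x_0:=1$. Then $Y$ is positive semidefinite. Take $g\in\{x_v,1-x_v\}$. If $\Lambda(g)>0$, then $f\mapsto\Lambda(gf)/\Lambda(g)$ has order $k$, because $gp^2=(gp)^2$. If $\Lambda(g)=0$, then $\Lambda(gx_u)=0$ for all $u$, by Cauchy–Schwarz. Thus $L_k(G)\subseteq N_+(L_{k-1}(G))$, which gives $r_L\le r_+$. The other inequalities are in [19, 24]. ∎

Two nonadjacent vertices form an *even pair* if every induced path between them has even length.

**Lemma 6** *Let $s,t$ be an even pair of a graph $F$, and let $x\in\mathrm{STAB}(F)$. There is a random stable set $S$ whose incidence vector has mean $x$ and that satisfies $\Pr(s,t\in S)=\min\{x_s,x_t\}$.*

**Proof:** Among the distributions with mean $x$, choose one that maximizes $\Pr(s,t\in S)$. Suppose this probability is less than $\min\{x_s,x_t\}$. Then the support contains sets $S_1,S_2$ with $s\in S_1\setminus S_2$ and $t\in S_2\setminus S_1$.

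Let $C$ be the vertex set of the component of $F[S_1\triangle S_2]$ containing $s$. If $t\in C$, then a shortest path from $s$ to $t$ in $F[C]$ is induced and alternates between $S_1$ and $S_2$. It is therefore odd, which is impossible. So $t\notin C$.

The sets $S_1\triangle C$ and $S_2\triangle C$ are stable, and their incidence vectors have the same sum as those of $S_1$ and $S_2$. The second contains both $s$ and $t$. Moving a little mass from $S_1,S_2$ to these two sets contradicts maximality. ∎

## 3 Graphs with a Hidden Odd Subdivision

Let $\varphi$ be a formula with clauses $C_1,\dots,C_m$ and variables $\xi_1,\dots,\xi_h$. We assume that each clause has three distinct variables and that each variable occurs in at least one and at most four clauses. Satisfiability of such formulas is $\mathcal{NP}$-complete [31].

We build a graph $F=F(\varphi)$ as follows.

1. Take vertices $a$, $s$, $p_0,\dots,p_{m+h}$ and $q_0,\dots,q_m$, with edges $ap_0$, $aq_0$ and $q_ms$. Put $t:=p_{m+h}$.
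2. For every $j$ and every literal $\ell\in C_j$, add the two paths $p_{j-1}\,b_{j\ell}\,c_{j\ell}\,d_{j\ell}\,p_j$ and $q_{j-1}\,f_{j\ell}\,q_j$.
3. For every $j$ and all distinct $\ell,\ell'\in C_j$, add the edges $b_{j\ell}f_{j\ell'}$ and $d_{j\ell}f_{j\ell'}$.
4. For every $i$ and each $\ell\in\{\xi_i,\neg\xi_i\}$, add the path $p_{m+i-1}\,w_\ell\,p_{m+i}$.
5. For every $j$ and every $\ell\in C_j$, join $w_{\neg\ell}$ to $c_{j\ell}$ and to $f_{j\ell}$.

The device of two parallel tracks that keep each other from taking shortcuts is due to Bienstock [6]; see also [11] for induced paths through three given vertices.

**Lemma 7** *The graph $F$ is triangle-free, has $O(m)$ vertices and has maximum degree at most 10. The graph $F-a$ is bipartite. The vertices $s,t$ form an even pair of $F$ if and only if $\varphi$ is unsatisfiable.*

**Proof:** The size and degree bounds are immediate. A bipartition of $F-a$ has $s$ and the vertices named $p,c,f$ on one side, and the vertices named $b,d,q,w$ on the other. The two neighbors of $a$ are nonadjacent, so there is no triangle. Since $s$ and $t$ lie on the same side, every odd path between them contains $a$.

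Suppose $\varphi$ has a satisfying assignment, and choose a true literal $\ell_j$ in each $C_j$. Go from $s$ to $q_0$ through the vertices $f_{j\ell_j}$. Pass through $a$ to $p_0$, and continue to $p_m$ through the vertices $b_{j\ell_j},c_{j\ell_j},d_{j\ell_j}$. Finish at $t$ through the vertices $w_\ell$ with $\ell$ true. No edge from steps 3 or 5 has both ends on this path, so it is induced. Its length is $6m+2h+3$, which is odd.

Conversely, let $P$ be an odd induced path from $s$ to $t$. It contains the subpath $Q_0:=q_0\,a\,p_0$. Call a vertex *blocked* if it has two neighbors in some subpath of $P$ that does not contain it. A blocked vertex is not on $P$, since $P$ is induced.

We claim that for each $j\le m$ there is a literal $\ell_j\in C_j$ with the following properties:

- $P$ contains the subpath $Q_j$ obtained from $Q_{j-1}$ by appending $b_{j\ell_j}c_{j\ell_j}d_{j\ell_j}p_j$ at one end and $f_{j\ell_j}q_j$ at the other;
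- $w_{\neg\ell_j}$ is blocked, and so are $b_{j\ell'},d_{j\ell'},f_{j\ell'}$ for all $\ell'\in C_j\setminus\{\ell_j\}$.

Assume this for all indices below $j$. Neither end of $Q_{j-1}$ is an end of $P$. The unused neighbors of these ends that belong to clause $j-1$ are blocked. So $P$ continues from $p_{j-1}$ to some $b_{j\ell}$, and from $q_{j-1}$ to some $f_{j\ell''}$. These two vertices are nonadjacent, which forces $\ell''=\ell$. Put $\ell_j:=\ell$.

For $\ell'\ne\ell$, the vertex $f_{j\ell'}$ is blocked by $q_{j-1}$ and $b_{j\ell}$. Hence $P$ continues from $b_{j\ell}$ to $c_{j\ell}$. Now $w_{\neg\ell}$ is blocked by $c_{j\ell}$ and $f_{j\ell}$, so $P$ continues to $d_{j\ell}$ and then to $p_j$. Each $b_{j\ell'}$ is blocked by $p_{j-1}$ and $f_{j\ell}$, and each $d_{j\ell'}$ by $p_j$ and $f_{j\ell}$. The only possible continuation from $f_{j\ell}$ is thus $q_j$. This proves the claim.

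A vertex $c_{j\ell'}$ outside $Q_m$ has at most one unblocked neighbor, so it is not on $P$. Consequently $P$ goes from $q_m$ directly to $s$, and its part from $p_m$ to $t$ uses only the paths of step 4. It contains $w_\ell$ for exactly one literal $\ell$ of each variable. Make these literals true. Since $w_{\neg\ell_j}$ is blocked, each $\ell_j$ is true, and $\varphi$ is satisfied. ∎

Now let $R$ be any graph, with its edges oriented arbitrarily. We obtain $G(R,\varphi)$ by replacing each edge $e=uv$ with a copy $F_e$ of $F$, in which $s$ is identified with $u$ and $t$ with $v$. The copies are otherwise disjoint. We write $x^e$ for the restriction of a vector $x$ to $F_e$. An *odd subdivision* of $R$ arises by replacing every edge with a path of odd length.

**Theorem 8** *The graph $G=G(R,\varphi)$ is triangle-free.*

(i) *If $\varphi$ is unsatisfiable, then*
$$\mathrm{STAB}(G)=\{x\in[0,1]^{V(G)}:\ x^e\in\mathrm{STAB}(F_e)\text{ for all }e\in E(R)\}.\tag{1}$$
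*Moreover, $G$ is $t$-perfect and $N_0(\mathrm{CLQ}(G))=\mathrm{STAB}(G)$.*

(ii) *If $\varphi$ is satisfiable, then $G$ contains an induced odd subdivision of $R$. Moreover, $\mathrm{STAB}(R)$ is affinely isomorphic to a face of $\mathrm{STAB}(G)$, and $r_L(G)\ge r_L(R)$.*

**Proof:** The vertices of $R$ are pairwise nonadjacent in $G$. A triangle would therefore lie in a single copy of $F$, and there is none.

(i) The inclusion "$\subseteq$" in (1) is clear. Let $x$ belong to the right-hand side. For each edge $e=uv$ of $R$, Lemmas 6 and 7 give a random stable set $S_e$ of $F_e$ with mean $x^e$ and $\Pr(u,v\in S_e)=\min\{x_u,x_v\}$.

Choose $\theta$ uniformly in $[0,1]$, and put $T:=\{v\in V(R):\theta<x_v\}$. For each $e=uv$, the sets $T\cap\{u,v\}$ and $S_e\cap\{u,v\}$ have the same distribution. Given $T$, sample each $S_e$ conditionally on these two sets being equal. Each $S_e$ then retains its distribution. The union of $T$ and all the $S_e$ meets each $F_e$ in exactly $S_e$. It is therefore stable in $G$, and its mean is $x$. This proves (1).

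A graph that becomes bipartite when one vertex is deleted is $t$-perfect [15]. So each $F_e$ is $t$-perfect, and by (1) so is $G$.

Finally, let $x\in N_0(\mathrm{CLQ}(G))$, and let $a_e$ be the copy of $a$ in $F_e$. Since $x\in N_{(a_e)}(\mathrm{CLQ}(G))$, we have $x^e\in N_{(a_e)}(\mathrm{CLQ}(F_e))$. By Lemma 4 this last set is $\mathrm{STAB}(F_e)$. Now (1) gives $x\in\mathrm{STAB}(G)$.

(ii) For each edge $e=uv$, Lemma 7 provides an induced path $u=y_0,y_1,\dots,y_{2g+1}=v$ in $F_e$. Together with $V(R)$, these paths induce an odd subdivision of $R$.

Let $\mathcal F$ be the face of $\mathrm{STAB}(G)$ on which all coordinates outside the subdivision vanish and, along every path,
$$x_{y_i}+x_{y_{i+1}}=1\qquad(0\le i<2g).$$
These equations express every coordinate as an affine function of the coordinates on $V(R)$. Call the resulting affine map $\Phi:\mathbb R^{V(R)}\to\mathbb R^{V(G)}$. The equations give $x_{y_{2g}}=x_u$, so the last edge of the path imposes $x_u+x_v\le1$. Thus $\Phi$ maps the stable sets of $R$ bijectively onto the vertices of $\mathcal F$, and $\Phi(\mathrm{STAB}(R))=\mathcal F$.

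Since $\Phi$ is affine, it carries a signed measure of order $k+1$ to one of the same order. So if $x\in L_k(R)\setminus\mathrm{STAB}(R)$, then $\Phi(x)\in L_k(G)$. The point $\Phi(x)$ satisfies the equations of $\mathcal F$ but is not in $\mathcal F$. Hence it is not in $\mathrm{STAB}(G)$. ∎

**Corollary 9** *Let $\mathcal C$ be a class of graphs containing all triangle-free $t$-perfect graphs. Suppose there is a graph $R$ such that no member of $\mathcal C$ contains an induced odd subdivision of $R$. Then recognizing $\mathcal C$ is co$\mathcal{NP}$-hard.*

**Proof:** By Theorem 8, $G(R,\varphi)\in\mathcal C$ if and only if $\varphi$ is unsatisfiable. ∎

The BCC-rank cannot tell the two cases of Theorem 8 apart. Deleting all the vertices $a_e$ makes $G$ bipartite. On the other hand, each $F_e$ contains a 5-hole $a\,p_0\,b_{1\ell}\,f_{1\ell'}\,q_0$, and these holes are disjoint. So $\tilde r(G)=|E(R)|$ for every $\varphi$.

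## 4 Consequences for LP and SDP Based Relaxations

We need sparse graphs of linear Lasserre rank. They come from Grigoriev's theorem on Tseitin systems [16], applied to explicit expanders; see also [28]. Signed measures of order $d$ on a Boolean cube are defined as in Section 2.

**Theorem 10** ([16]) *There are constants $D$ and $\gamma>0$ with the following property. For every sufficiently large $M$, one can construct in time polynomial in $M$ an unsolvable system of between $M$ and $DM$ linear equations over $GF(2)$ such that:*

- *each equation has at most $D$ variables, and each variable occurs in two equations;*
- *there is a signed measure of order $\lfloor\gamma M\rfloor$ on the assignments that gives the solution set of each equation measure 1.*

Let $R_M$ be the usual conflict graph of this system. Its vertices are the pairs $(i,\tau)$, where $\tau$ is an assignment to the variables of equation $i$ that satisfies that equation. Two pairs are adjacent if they disagree on some variable. The graph $R_M$ has $O(M)$ vertices and bounded degree.

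**Lemma 11** *We have $r_L(R_M)\ge\lfloor\gamma M/D\rfloor$.*

**Proof:** Let $M'$ be the number of equations. A stable set of $R_M$ has at most one vertex per equation, and one with $M'$ vertices would solve the system. So $\sum_vx_v\le M'-1$ is valid for $\mathrm{STAB}(R_M)$.

Map each assignment to the set of pairs $(i,\tau)$ that it extends. This set is stable, and each coordinate of the map is a polynomial of degree at most $D$. If $D(k+1)\le\gamma M$, the image of the measure in Theorem 10 therefore has order $k+1$. The corresponding point of $L_k(R_M)$ has coordinate sum $M'$, so it is not in $\mathrm{STAB}(R_M)$. ∎

**Proof of Theorem 1:** We may assume $\varepsilon<1$. Given $\varphi$ with $m$ clauses, put $M:=\lceil(Am)^{1/\varepsilon}\rceil$ for a large constant $A$, and let $G:=G(R_M,\varphi)$. This graph is constructed in polynomial time. It is triangle-free, its degrees are bounded by an absolute constant, and it has $n\le BmM$ vertices for an absolute constant $B\geq1$.

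If $\varphi$ is unsatisfiable, then case (i) holds by Theorem 8. If $\varphi$ is satisfiable, then Theorem 8 and Lemma 11 give
$$n^{1-\varepsilon}\le BmM^{1-\varepsilon}\le\frac BA\,M\le\lfloor\gamma M/D\rfloor\le r_L(G),$$
provided that $A$ is large enough. ∎

**Proof of Corollary 2:** By Lemma 5, all five ranks are at most 1 in case (i) of Theorem 1, and at least $n^{1-\varepsilon}$ in case (ii). Since $\varepsilon$ is arbitrary, this gives (b), as well as the claim about $N_+$-perfection.

An odd cycle inequality is valid for $N_{(v)}(\mathrm{CLQ}(G))$ whenever $v$ lies on the cycle. So $t$-perfect and $h$-perfect graphs have $r_0\le1$, and the graphs of case (ii) are neither. This gives the other hardness claims in (a).

It is well known that $t$-perfection is in co$\mathcal{NP}$ [29]. A certificate of imperfection is a fractional vertex of the odd cycle relaxation, together with tight constraints that determine it. Its feasibility can be checked by separating the odd cycle inequalities in polynomial time. ∎

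In particular, $t$-perfection has no polynomially verifiable certificates unless $\mathcal{NP}=\mathrm{co}\mathcal{NP}$.

Because $R$ is arbitrary in Theorem 8, the same reduction applies to extended formulations that do not come from any hierarchy.

**Corollary 12** *For some constant $c>0$, it is co$\mathcal{NP}$-hard to distinguish the following cases for a triangle-free graph $G$ on $n$ vertices:*

(i) *$\mathrm{STAB}(G)$ has a linear extended formulation with $O(n)$ inequalities;*

(ii) *every semidefinite extended formulation of $\mathrm{STAB}(G)$ has size at least $2^{n^c}$.*

**Proof:** Fiorini et al. [14] construct a graph $R$ of size polynomial in $M$ such that a face of $\mathrm{STAB}(R)$ projects onto the correlation polytope on $M$ points. Lee, Raghavendra and Steurer [20] show that semidefinite extended formulations of that polytope have size $2^{M^{\Omega(1)}}$. Take $M=m$ and $G=G(R,\varphi)$. If $\varphi$ is satisfiable, case (ii) follows from Theorem 8(ii).

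Otherwise (1) holds. By Lemma 4, each $\mathrm{STAB}(F_e)$ is the convex hull of two faces of $\mathrm{CLQ}(F_e)$. It therefore has a disjunctive formulation with $O(|V(F)|)$ inequalities [3]. Combining these gives case (i). ∎

We can also return to the antiblocker diagram of [21, Theorem 15]. Write $P^*:=\{y\ge0: x^Ty\le1\text{ for all }x\in P\}$. For a graph $H$, the *$N_+^k$-diagram commutes* if
$$N_+^k\left(\left[N_+^k(\mathrm{CLQ}(H))\right]^*\right)=\mathrm{STAB}(\overline H).\tag{2}$$
Identity (2) is known to fail for some graphs [13]. It turns out to be hard to tell for which ones.

**Corollary 13** *Let $\varepsilon>0$. For $n$-vertex graphs $H$ of stability number two, it is co$\mathcal{NP}$-hard to distinguish whether (2) holds for every $k\ge1$ or fails for every $k$ with $1\le k<n^{1-\varepsilon}$.*

**Proof:** Let $H=\overline G$, with $G$ as in Theorem 1. The nonneighbors of any vertex $v$ of $H$ form a clique, so the face $x_v=1$ of $\mathrm{CLQ}(H)$ is integral. By [24, Lemma 1.5], an inequality with nonnegative coefficients that is valid on all these faces is valid for $N_+(\mathrm{CLQ}(H))$. Hence $N_+^k(\mathrm{CLQ}(H))=\mathrm{STAB}(H)$ for all $k\ge1$. The antiblocker of this polytope is $\mathrm{CLQ}(G)$, so (2) says exactly that $r_+(G)\le k$. ∎

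## 5 The BCC-Rank

By Lemma 4, $\tilde r(G)$ is the least number of vertices whose deletion makes $G$ perfect. We reduce from Label Cover.

An instance of Label Cover consists of a bipartite multigraph $(X,Y,E)$ without isolated vertices, an alphabet $\Sigma$, and maps $\pi_e:\Sigma\to\Sigma$ for $e\in E$. A labeling $\lambda:X\cup Y\to\Sigma$ *satisfies* the edge $e=xy$ if $\pi_e(\lambda(x))=\lambda(y)$. The *value* of the instance is the largest fraction of edges satisfied by one labeling.

**Proposition 14** *From an instance of value $\delta$, one can construct in polynomial time a graph $G$ with $\tilde r(G)\ge2|E|/\sqrt\delta$, and with equality if $\delta=1$.*

**Proof:** For $v\in X\cup Y$ and $\sigma\in\Sigma$, take a set $U_{v\sigma}$ of $\deg(v)$ new vertices. Their union $U$ will be a stable set.

Fix an edge $e=xy$, and let $\tau_1,\dots,\tau_g$ be the values taken by $\pi_e$. We form an auxiliary network, starting with nodes $z_0,\dots,z_g$. Between $z_{i-1}$ and $z_i$ we place, in parallel:

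- one link labeled $(y,\tau_i)$;
- a path with one link labeled $(x,\sigma)$ for each $\sigma\in\pi_e^{-1}(\tau_i)$.

No label occurs twice.

The graph $G_e$ contains $U$ and the nodes of this network. For each link labeled $(v,\sigma)$, every vertex of $U_{v\sigma}$ is joined to both ends of the link. The links themselves are not edges. Finally, we join $z_0$ to $z_g$ by a new path of length three. Put $Z_e:=V(G_e)\setminus U$.

For $J\subseteq U$, let $A_v:=\{\sigma: U_{v\sigma}\subseteq J\}$. Since $G_e$ is triangle-free, $G_e-J$ is perfect if and only if it is bipartite. Every link has become a family of paths of length two. So $G_e-J$ is bipartite if and only if the links labeled $(v,\sigma)$ with $\sigma\in A_v$ separate $z_0$ from $z_g$ in the network. Thus
$$G_e-J\text{ is perfect}\iff\pi_e(A_x)\cap A_y\ne\emptyset.\tag{3}$$

To form $G$, take $|U|+1$ copies of every $G_e$, all sharing $U$ and otherwise disjoint. Join any two vertices that lie in different copies of the sets $Z_e$. Such joins were used in the same way by Heggernes et al. [17].

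The complement of $G$ is obtained by gluing the complements of the copies along the clique $U$. Gluing along a clique preserves perfection, and so does complementation [23]. Hence, for any $J\subseteq V(G)$, the graph $G-J$ is perfect if and only if what remains of each copy is perfect.

If $\lambda$ satisfies every edge, then by (3) deleting $\bigcup_vU_{v\lambda(v)}$ makes $G$ perfect. This set has $2|E|$ vertices.

For the lower bound, let $J$ be a smallest set with $G-J$ perfect. The graph $G-U$ is perfect, so $|J|\le|U|$. For each $e$, some copy of $Z_e$ therefore avoids $J$. It follows that the sets $A_v$ defined by $J\cap U$ satisfy the right-hand side of (3) on every edge. Also,
$$\sum_{xy\in E}\left(|A_x|+|A_y|\right)\le|J|.$$
Label each $v$ independently by a uniformly random element of $A_v$. By convexity,
$$\delta\ \ge\ \frac1{|E|}\sum_{xy\in E}\frac1{|A_x||A_y|}\ \ge\ \frac1{|E|}\sum_{xy\in E}\frac4{(|A_x|+|A_y|)^2}\ \ge\ \left(\frac{2|E|}{|J|}\right)^2.$$
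This gives $|J|\ge2|E|/\sqrt\delta$. ∎

**Proof of Theorem 3:** Consider Label Cover instances of size $M$. For every constant $c$, distinguishing value 1 from value at most $(\log M)^{-c}$ is $\mathcal{NP}$-hard [12]. For every $\varepsilon>0$, distinguishing value 1 from value at most $2^{-(\log M)^{1-\varepsilon}}$ is $\mathcal{NP}$-hard under quasi-polynomial reductions, by the PCP theorem and parallel repetition [26, 27]. The graph in Proposition 14 has size polynomial in $M$, and $c$ and $\varepsilon$ are arbitrary. Both assertions follow. ∎

We do not know whether the BCC-rank is $\mathcal{NP}$-hard to approximate within a fixed power of $n$. Our construction also leaves open the recognition of $t$-perfect graphs among planar graphs. For a study of how subdivisions affect the Lovász–Schrijver ranks, see [22].
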